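# A Short Proof That Attacking Global Similarity Metrics Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link predictors often score a pair of nodes by Katz similarity or by average commute time (ACT). The main hardness theorem of Zhou, Michalak, Rahwan, Waniek and Vorobeychik says that an optimal edge-deletion attack on either score is NP-hard to find, even for one target link. We give a short proof from a pigeonhole observation: if the target nodes are joined by many disjoint paths, a successful attacker must spend each deletion on a different path. The paths attacked then form a vertex cover in the case of Katz, and one side of a small bisection in the case of ACT. The proof needs no edge weights, no protected edges, and no requirement that the attacker keep the network connected.

## 1 Introduction

An analyst who sees part of a social network can guess the missing links by scoring pairs of nodes. Two people who wish to conceal their relationship can respond by hiding a few other edges. How hard is it to choose those edges well?

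Zhou et al. [1] showed that, for one target link, the choice is easy under the usual local scores. Their strongest negative result [1, Theorem 4.4] is that it is NP-hard under two global scores, Katz and ACT. This is the theorem we prove.

A global score depends on every edge, so a reduction must control where the attacker deletes. Earlier arguments do this by forbidding some attacks or by making some edges too costly to remove. We let the budget do it. We join the target nodes by one path for each node of the input graph, and set the threshold so that every deletion must break a new path. The edges that encode the input then survive automatically. What remains is a count of shortest paths for Katz and one completed square for ACT.

***Related Work.*** The proof in [1] reduces from Hamiltonian cycle, as Waniek et al. [2] did for closeness centrality. It is brief, but it leaves three points open.

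- One target node has degree one, so a single deletion separates the pair. The argument therefore needs a connectivity constraint that the stated problem does not have.
- It asserts without proof that a path minimizes Katz among connected graphs.
- It treats effective resistance in place of ACT. The two objectives can differ when the attacker may leave part of the budget unused.

None of these points arises in our proof.

The closest result to our ACT reduction is Etesami's proof that effective resistance interdiction is NP-hard [3, Theorem 1]. It reduces from clique and uses three resistance values, undeletable terminal edges, and a convex maximization over component sizes. Our reduction only subdivides the input graph and adds two nodes.

For Katz, we borrow an encoding from work on shortest-path interdiction [4, 5, 6]: the nodes of a vertex cover instance become deletable edges, and its edges become short routes. We also use the familiar fact that short walks dominate Katz when its parameter is small [7]. Combining that fact with [6, Theorem 1] would give another proof of the Katz half. That construction protects its connections with bundles of parallel paths, which become unnecessary once shortest paths are counted.

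## 2 Problem Formulation

### 2.1 Similarity Metrics

Graphs are simple, undirected and unweighted. For a graph with adjacency matrix $A$ and edge set $E$,

$$\mathsf{Katz}(u,v)=\sum_{l\ge1}\beta^l (A^l)_{uv},\qquad \mathsf{ACT}(u,v)=2|E|\cdot\mathsf{ER}(u,v).$$

Here $\mathsf{ER}$ is effective resistance, and $\beta>0$ is a rational parameter for which the series converges. The parameter is given with the instance; Section 3.4 discusses fixed $\beta$. If the graph has components other than the one containing $u$ and $v$, their edges may be counted in $|E|$ or omitted. The proof works under both conventions.

### 2.2 Attack Model

An instance consists of an observed graph $\mathcal Q$, a non-adjacent target pair $(u,v)$, and a budget $k$. An *attack* deletes at most $k$ edges, aiming to minimize $\mathsf{Katz}(u,v)$ or to maximize $\mathsf{ACT}(u,v)$ in the remaining graph.

Our instances contain $n>k$ edge-disjoint $u$–$v$ paths, which we call *lanes*. Each deletion breaks at most one lane, which gives the following.

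**Observation 1.** *Every attack leaves at least $n-k$ lanes intact. If it leaves exactly $n-k$, then it deletes one edge from each of $k$ lanes and nothing else.*

We call an attack of the latter kind *tight*.

## 3 Attacking Global Metrics

We first put each metric in a convenient form and then give the reductions.

### 3.1 Problem Formulation for Katz Similarity

For small $\beta$, Katz counts shortest paths.

**Lemma 2.** *Suppose a graph has $N\ge4$ nodes, no $u$–$v$ walk shorter than $\ell\ge1$, and exactly $\sigma$ such walks of length $\ell$. If $\beta\le N^{-\ell-1}$, then*

$$\sigma\le\beta^{-\ell}\,\mathsf{Katz}(u,v)\le\sigma+\tfrac12 .$$

*Proof.* There are at most $N^{l-1}$ walks of length $l$ from $u$ to $v$. Walks longer than $\ell$ therefore contribute at most $\sum_{j\ge1}\beta^jN^{\ell+j-1}=\beta N^\ell/(1-\beta N)\le 2/N\le\frac12$. ∎

### 3.2 Problem Formulation for ACT

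A *potential* is a real function $\varphi$ on the nodes with $\varphi_u=1$ and $\varphi_v=-1$. Its *energy* is $\sum_{(x,y)\in E}(\varphi_x-\varphi_y)^2$. Dirichlet's principle [8, Chapter 2] states that if a path joins $u$ and $v$, then the least energy $\mathcal E$ of a potential equals $4/\mathsf{ER}(u,v)$. Hence

$$\mathsf{ACT}(u,v)=8|E|/\mathcal E. \tag{1}$$

### 3.3 Hardness Results

We reduce from two classical NP-complete problems on a graph $\mathcal G$ with $n$ nodes and $m$ edges.

- *Vertex cover* [9]: given $k<n$, do some $k$ nodes meet every edge?
- *Minimum bisection* [10]: given $0\le b<m$, with $n$ even, is there a set of $n/2$ nodes with at most $b$ edges leaving it?

**Theorem 3.** *For a single target link, it is NP-hard to find an attack that minimizes Katz, and NP-hard to find one that maximizes ACT. Both statements also hold if attacks must delete exactly $k$ edges, or must keep the graph connected, or both.*

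*Proof for Katz.* Take a vertex cover instance $(\mathcal G,k)$ with nodes $1,\dots,n$, where $n\ge2$, and put $\ell=2n-1$. Build $\mathcal Q$ as follows (Figure 1).

- Join $u$ to $v$ by $n$ internally disjoint lanes of length $\ell$. The *level* of a node is its distance from $u$ along its lane. The *gate* of lane $i$ is its edge from level $2i-2$ to level $2i-1$.
- For each edge $(i,j)$ of $\mathcal G$ with $i<j$, add a *crossover* edge from level $2i-1$ of lane $i$ to level $2i$ of lane $j$.

```
level    0     1     2     3     4     5
lane 1   u === o --- o --- o --- o --- v
                  \
lane 2   u --- o --- o === o --- o --- v
                              \
lane 3   u --- o --- o --- o --- o === v
```

*Figure 1: The graph $\mathcal Q$ when $\mathcal G$ has edges $(1,2)$ and $(2,3)$. The lanes share $u$ and $v$. Gates are drawn double.*

Every edge joins consecutive levels. So no $u$–$v$ walk is shorter than $\ell$, and those of length $\ell$ go up one level at each step. Let $\sigma$ be the number of these that survive an attack.

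Let $N$ be the number of nodes of $\mathcal Q$, and take budget $k$ and $\beta=N^{-\ell-1}$. By Lemma 2, $\mathsf{Katz}(u,v)\le(n-k+\frac12)\beta^\ell$ if and only if $\sigma\le n-k$. We show that this is achievable exactly when $\mathcal G$ has a vertex cover of size $k$.

First, given such a cover, delete the gates of its lanes. Crossovers enter a lane only before its gate and leave only after it. An ascending $u$–$v$ walk that crosses from lane $i$ to lane $j$ therefore uses both gates, and one of them has been deleted. Only the intact lanes survive, so $\sigma=n-k$.

Second, suppose an attack achieves $\sigma\le n-k$. By Observation 1 it is tight, so every crossover survives. A crossover between two intact lanes would give a further walk of length $\ell$, making $\sigma>n-k$. Hence the $k$ broken lanes form a vertex cover.

*Proof for ACT.* Take a minimum bisection instance $(\mathcal G,b)$, and put $k=n/2$ and $T=n^4$. Build $\mathcal Q$ as follows.

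- Join two new nodes $u$ and $v$ to every node $x$ of $\mathcal G$. The $n$ paths $u,x,v$ are the lanes.
- Replace each edge of $\mathcal G$ by a path of length $T$.

The graph $\mathcal Q$ has $M=2n+mT$ edges. We show that the bisection exists exactly when some attack with budget $k$ achieves

$$\mathsf{ACT}(u,v)\ \ge\ q:=\frac{8(M-k)}{n+b/T}.$$

First, let $S$ be a set of $k$ nodes with at most $b$ edges leaving it. Delete $(x,v)$ for each $x\in S$. Set $\varphi=1$ on $S$ and $\varphi=0$ on the other nodes of $\mathcal G$, and interpolate linearly along the long paths. Each of the $k$ intact lanes has energy $2$, each long path leaving $S$ has energy $1/T$, and all other edges have energy $0$. Thus $\mathcal E\le n+b/T$, and (1) gives $\mathsf{ACT}(u,v)\ge q$.

Second, suppose an attack achieves $q$, and let $\varphi$ be a potential of least energy in the remaining graph. An intact lane through $x$ has energy

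$$(1-\varphi_x)^2+(1+\varphi_x)^2=2+2\varphi_x^2.$$

If more than $k$ lanes were intact, we would have $\mathcal E\ge n+2$. Since $M>k(n+2)$ and $b<T$, this would give

$$\mathsf{ACT}(u,v)\le\frac{8M}{n+2}<\frac{8(M-k)}{n+1}<q.$$

So the attack is tight. The remaining graph is then connected and has $M-k$ edges, and (1) gives $\mathcal E\le n+b/T$.

Let $S$ be the set of the $k$ nodes whose lanes are broken, and let $c\le k^2$ be the number of edges of $\mathcal G$ leaving $S$. Put

$$\varepsilon=\max_{x\in V(\mathcal G)}\big|\,|\varphi_x|-\mathbf 1_S(x)\,\big|.$$

The surviving edge of a broken lane through $x$ has energy at least $(1-|\varphi_x|)^2$. Together with the formula for intact lanes, this shows that the lanes have total energy at least $n+\varepsilon^2$.

Across a long path leaving $S$, the potential changes by some $D\ge1-2\varepsilon$ in absolute value. By Cauchy–Schwarz, that path has energy at least $D^2/T\ge(2D-1)/T\ge(1-4\varepsilon)/T$. Summing and completing the square,

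$$\frac bT\ \ge\ \mathcal E-n\ \ge\ \varepsilon^2+\frac{c(1-4\varepsilon)}{T}\ =\ \Big(\varepsilon-\frac{2c}{T}\Big)^2+\frac cT-\frac{4c^2}{T^2}.$$

Hence $c\le b+4c^2/T\le b+\frac14$. As $b$ and $c$ are integers, $c\le b$, and $S$ is the required set.

Both constructions, including $\beta$ and the thresholds written in binary, take polynomial time. In both, the attack built from a solution deletes exactly $k$ edges and leaves the graph connected, while the converse applies to every attack. This proves the variants as well. ∎

### 3.4 A Note on the Katz Parameter

The proof is now complete. Since [1] does not say how $\beta$ is chosen, we record what happens under other choices.

*Inverse-polynomial $\beta$ suffices.* The Katz reduction uses the labels $1,\dots,n$ only to give adjacent nodes different gate positions, so any proper colouring can place the gates and crossovers instead. Vertex cover is NP-complete on graphs of maximum degree three [10], and these can be greedily 4-coloured. This gives $\ell=7$ and $\beta=N^{-8}$.

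*Without a connectivity constraint, $\beta$ must depend on the instance unless P = NP.* Suppose a path joins $u$ and $v$, and $u$ has degree $d$. Prefixing the path with $j$ round trips from $u$ to a neighbour gives $d^j$ walks, so convergence forces $d<\beta^{-2}$. If $k\ge d$, the attacker isolates $u$. Otherwise $k<\beta^{-2}$, and for fixed $\beta$ all attacks can be tried in polynomial time.

*With a connectivity constraint, every fixed $\beta\le\frac12$ is hard.* Here the Hamiltonian idea of [1] applies once its extremal claim is proved. Let $a_0=0$, $a_1=1$ and $a_{j+1}=a_j/\beta-a_{j-1}$. This sequence is strictly increasing because $1/\beta\ge2$. On a path with $N$ nodes,

$$(I-\beta A)(a_1,\dots,a_N)^\top=(0,\dots,0,\beta a_{N+1})^\top,$$

so the Katz score of its ends is $1/(\beta a_{N+1})$, which strictly decreases with $N$. Every other connected graph on $N$ nodes contains a shorter $u$–$v$ path, and so has a larger, possibly infinite, score. With budget $|E|-N+1$, the score $1/(\beta a_{N+1})$ is therefore attainable exactly when the input has a Hamiltonian $u$–$v$ path.

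## 4 Conclusion

We proved that hiding one link from Katz or ACT by deleting edges is NP-hard, whether or not the attacker must preserve connectivity. In both reductions, disjoint paths between the target nodes use up the whole budget, so an attack amounts to choosing $k$ nodes of the input graph. Katz then detects whether those nodes miss an edge, and ACT measures how many edges leave them.
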